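# Algorithms for the Independent-Flow Problems with Incommensurable Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige (1978) proved that his three algorithms for maximum and minimum-cost independent flows terminate when all ranks and capacities are integral multiples of one element, and he left the general case open. We show that with real data each of them can run forever if ties are broken badly. We also remove the commensurability assumption by a different algorithm. Given an oracle for saturation capacities, it finds an optimal independent flow over any totally ordered commutative ring, using only additions, subtractions and comparisons. On a simple network with $n$ vertices, $m$ arcs and finite capacities it takes $O(n^4h\log n+nm^2\log n)$ time, where $h$ is the time for one oracle call. For integer costs bounded by $\Gamma$, a variant takes $O(n^3h\log(n\Gamma))$ time. Both bounds extend to submodular flows with finite data, given oracles for exchange capacities and function values. The corresponding published bounds are $O(n^6h\log n)$ and $O(n^4h\log\Gamma)$.

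## 1. Introduction

Let a capacitated network carry one polymatroid on its entrance vertices $V_1$ and another on its exit vertices $V_2$. A flow is called independent when its supplies and its demands are independent vectors of these polymatroids. It is called optimal when it has the greatest value and, subject to that, the least cost. Fujishige [7] gave a primal-dual algorithm (I), a maximum-flow algorithm (I′) and a primal algorithm (II). His Theorem 5 states that they find integral solutions when the ranks and capacities are commensurable. It gives no bound on the number of steps, and termination for general data is left undecided.

We prove a version of that theorem with no commensurability assumption and with a polynomial bound on the number of steps (Theorem 4). The algorithm is *fully combinatorial*: it never multiplies, divides or rounds. It therefore works in the whole algebraic setting of [7], including non-Archimedean orders. Iwata [13] gave an algorithm of this kind for submodular function minimization; we know of no published one for minimum-cost submodular flows. We also answer the termination question of [7] in the negative (Theorem 5).

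Later work is mostly stated for the submodular flows of Edmonds and Giles [3]. Schönsleben [20] and Lawler and Martel [16] made augmenting-path methods polynomial by breaking ties lexicographically. Fujishige and Zhang [10] solved the problem without costs in $O(n^3h)$ time, where $h$ is the time for an exchange capacity. With costs, the best published bounds in terms of $h$ that we know, among those independent of the capacities, compare with ours as follows.

| Costs | Earlier bound | Theorem 4 |
|---|---|---|
| arbitrary | $O(n^6h\log n)$ ([5], [15]; see also [9]) | $O(n^4h\log n+nm^2\log n)$ |
| integers bounded by $\Gamma$ | $O(n^4h\log\Gamma)$ ([14]; see also [1]) | $O(n^3h\log(n\Gamma))$ |

When all the data are integers, the cutting-plane method of Lee, Sidford and Wong [17] needs $O(n^2\log(n\Gamma U))$ function values, where $U$ bounds the capacities. It does not apply to incommensurable data, and we claim no improvement of that bound.

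We use the push/relabel cost scaling of Goldberg and Tarjan [12], which Fujishige and Zhang [11] carried over to submodular flows. We add two ideas. First, the move-to-front list of [12] can also serve as the lexicographic order for exchanges, although it keeps changing. This keeps the admissible arcs acyclic and gives $O(n^3)$ steps per scaling phase. Second, an ordinary flow problem on a contracted network locates a scale at which $O(\log n)$ phases reveal a new tight set. This step adapts the fixing argument of Tardos [21]. It needs at most $n$ rounds, compared with $m+n(n-1)$ in [9].

## 2. Polymatroids and Base Polyhedra

Let $H$ be a totally ordered commutative ring. Its multiplication serves only to define the cost of a flow. An *elementary operation* is an addition, a subtraction, a comparison, or a step of bookkeeping on indices. We write $x(X)=\sum_{v\in X}x(v)$, and $\chi_v$ is the unit vector of $v$.

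A *polymatroid* $(E,\rho)$ consists of a nonempty finite set $E$ and a nondecreasing submodular function $\rho:2^E\to H$ with $\rho(\emptyset)=0$. A vector $y\ge0$ is *independent* if $y(X)\le\rho(X)$ for all $X$. Its *saturation capacity* at $u$ is

(2.1) $\quad c^+(y,u)=\min\{\rho(X)-y(X)\mid u\in X\subseteq E\}.$

We assume an oracle for (2.1). These numbers are part of the auxiliary network which [7] assumes to be available.

Let $b:2^W\to H$ be submodular with $b(\emptyset)=0$. A *base* is a vector $x$ with $x(X)\le b(X)$ for all $X$ and $x(W)=b(W)$. The set of bases is denoted by $B$. We call $b(X)-x(X)$ the *slack* of $X$, and we call $X$ *tight* if its slack is zero. Tight sets are closed under union and intersection, so there is a smallest tight set $T_x(v)$ containing $v$.

For $u\ne v$, the *exchange capacity*

(2.2) $\quad r(x,u,v)=\min\{b(X)-x(X)\mid v\in X,\ u\notin X\}$

is the largest $\alpha$ for which $x-\alpha\chi_u+\alpha\chi_v$ is a base. It is positive exactly when $u\in T_x(v)$. In that case $(u,v)$ is an *exchange arc* of $x$.

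We use two standard facts ([2], [8]). First, for every ordering of $W$ there is a unique base, the *greedy base*, for which all initial segments are tight. Second, let $\Pi=(C_1,\dots,C_J)$ be an ordered partition of $W$ into *blocks*, and put $D_j=C_1\cup\dots\cup C_j$ and $D_0=\emptyset$. Then the face

(2.3) $\quad B_\Pi=\{x\in B\mid x(D_j)=b(D_j)\text{ for all }j\}$

is the set of bases of the submodular function

(2.4) $\quad b_\Pi(X)=\sum_j\bigl(b(D_{j-1}\cup(X\cap C_j))-b(D_{j-1})\bigr).$

For $x\in B_\Pi$, exchange capacities with respect to $b_\Pi$ vanish between different blocks. Within a block $C_j$ they equal (2.2), because replacing $X$ by $(X\cap D_j)\cup D_{j-1}$ does not increase its slack. Thus a face needs no new oracle.

## 3. Some Properties of Bases

Lemma 1 underlies the lexicographic methods of [16] and [20]. Lemma 3 is a form of the substitutability of base polyhedra (cf. [18]). We include the proofs.

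**Lemma 1.** Let $x$ and $x'=x-\alpha\chi_u+\alpha\chi_v$ be bases, with $\alpha>0$. If $(w,z)$ is an exchange arc of $x'$ but not of $x$, then $u\in T_x(z)$ and $w\in T_x(v)$.

*Proof:* The set $T_x(z)$ contains $z$ and not $w$, so it is not tight for $x'$. Its value has therefore decreased, and it contains $u$. The set $T_x(z)\cup T_x(v)$ is tight for $x$ and contains both $u$ and $v$. Hence it is tight for $x'$ and must contain $w$. Q.E.D.

The *lower sets* of a function $q$ on $W$ are the sets $\{v\mid q(v)\le\mu\}$.

**Lemma 2.** Let $\varepsilon\ge0$, and suppose $p(u)\le p(v)+\varepsilon$ for every exchange arc $(u,v)$ of $x$. Then there is a function $q$ with $p\le q\le p+\varepsilon$ whose lower sets are tight for $x$.

*Proof:* Put $q(v)=\max\{p(u)\mid u\in T_x(v)\}$. The bounds on $q$ follow from the assumption. If $u\in T_x(v)$, then $T_x(u)\subseteq T_x(v)$, and so $q(u)\le q(v)$. Each lower set is thus a union of sets $T_x(v)$. Q.E.D.

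**Lemma 3.** Suppose that the lower sets of $q$ are tight for a base $x$, and those of $q^\circ$ are tight for a base $x^\circ$. Then, for any $\theta$, the set $S=\{v\mid q(v)-q^\circ(v)>\theta\}$ satisfies $x(S)\le x^\circ(S)$.

*Proof:* By shifting $q^\circ$ we may take $\theta=0$. If $X$ is tight for a base $y$, then for every $Z$,

(3.1) $\quad y(Z-X)\le b(Z\cup X)-b(X)\le b(Z)-b(Z\cap X).$

Let $\mu_1<\mu_2<\cdots$ be all the values taken by $q$ or $q^\circ$. Put $X_j=\{q\le\mu_j\}$, $Y_j=\{q^\circ\le\mu_j\}$ and $X_0=Y_0=\emptyset$. From (3.1),

$$x\bigl((X_j\cap Y_{j-1})-X_{j-1}\bigr)\le b(X_j\cap Y_{j-1})-b(X_{j-1}\cap Y_{j-1}),$$

$$x^\circ\bigl((X_j\cap Y_j)-Y_{j-1}\bigr)\le b(X_j\cap Y_j)-b(X_j\cap Y_{j-1}).$$

As $j$ varies, the sets on the left of the first line partition $S$, and those of the second line partition $W-S$. Adding all these inequalities gives $x(S)+x^\circ(W-S)\le b(W)=x^\circ(W)$. Q.E.D.

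The next standard fact allows us to carry out part of the analysis over the reals.

**Lemma 4.** For every finite $Z\subseteq H$ there is an additive map $\psi$, from the additive group generated by $Z$ into $\mathbb R$, which preserves the sign of each element of $Z$.

*Proof:* The group is finitely generated and torsion-free, so we identify it with some $\mathbb Z^d$. After discarding zero and changing signs, all elements of $Z$ are positive in $H$. No nontrivial nonnegative integral combination of them vanishes. Since they are integer vectors, no nontrivial nonnegative real combination vanishes either. By Gordan's theorem, some linear functional is positive on all of them. Q.E.D.

## 4. The Flow Problems

All graphs given as input are directed and simple; two opposite arcs are allowed. We denote by $\partial f(v)$ the flow leaving $v$ minus the flow entering $v$.

Consider a graph $(V,A^*)$ with capacities $c\ge0$ and costs $\gamma$ in $H$. Let $(V_1,\rho_1)$ and $(V_2,\rho_2)$ be polymatroids on disjoint subsets of $V$. An *independent flow* is a vector $f$ with $0\le f\le c$ such that $\partial f=s$ on $V_1$, $\partial f=-t$ on $V_2$, and $\partial f=0$ elsewhere, where $s$ and $t$ are independent. Its value is $s(V_1)$ and its cost is $\sum_a\gamma(a)f(a)$.

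The *submodular-flow problem* on a graph $(W,A)$ is

(4.1) $\quad$ minimize $\sum_a\gamma(a)f(a)$ subject to $l\le f\le c$ and $\partial f\in B$.

Here $l\le c$ are finite, and $b$ is finite and submodular with $b(\emptyset)=b(W)=0$. An oracle call for (4.1) returns an exchange capacity or a value of $b$.

To write the first problem in the form (4.1), let $W=V\cup\{s^*,t^*\}$ and $l=0$. Add a *return arc* $a^*=(t^*,s^*)$ of capacity $\rho_1(V_1)$ and cost $-M$, where $M>\sum_{a\in A^*}|\gamma(a)|$. Put $b=b_1+b_2$, where

(4.2) $\quad b_1(X)=\rho_1(X\cap V_1)$ if $s^*\notin X$, and $b_1(X)=0$ otherwise,

(4.3) $\quad b_2(X)=\rho_2(V_2-X)$ if $t^*\in X$, and $b_2(X)=0$ otherwise.

These functions are submodular because the $\rho_i$ are submodular and nondecreasing. Let $\Pi_0$ consist of $V_1\cup\{s^*\}$, $V_2\cup\{t^*\}$ and the remaining singletons. The function $b$ is additive over these blocks and vanishes on each, so $B=B_{\Pi_0}$. Reading its inequalities block by block, we see that the bases are exactly the vectors with

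$$x|_{V_1}=s,\qquad x(s^*)=-s(V_1),\qquad x|_{V_2}=-t,\qquad x(t^*)=t(V_2),$$

and zero elsewhere, where $s$ and $t$ are independent. Thus the feasible solutions of (4.1) are the independent flows, with $f(a^*)$ equal to the value.

Write $s^u$ for $s$ with its $u$-component replaced by zero, and similarly for $t$. From (2.2) and the monotonicity of $\rho_i$ we have, for $u,v\in V_1$,

$$r(x,s^*,v)=c_1^+(s,v),\quad r(x,u,s^*)=s(u),\quad r(x,u,v)=\min\{s(u),c_1^+(s^u,v)\},$$

and, for $u,v\in V_2$,

$$r(x,u,t^*)=c_2^+(t,u),\quad r(x,t^*,v)=t(v),\quad r(x,u,v)=\min\{t(v),c_2^+(t^v,u)\}.$$

So an exchange capacity costs at most one call to (2.1). A greedy base needs the values of each $\rho_i$ along one chain. They are found with $O(n)$ calls, by starting from zero and saturating the components in turn [2].

From now on $n=|W|\ge2$ and $m=|A|$. For a general problem (4.1) we take $\Pi_0=(W)$. Let $k$ be the number of vertices in non-singleton blocks of $\Pi_0$. Thus $k=|V_1|+|V_2|+2$ for independent flows, and $k=n$ in general.

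## 5. Auxiliary Network Associated with a State

Fix an ordered partition $\Pi$ obtained from $\Pi_0$ by splitting blocks. Tight sets and exchange arcs now refer to $b_\Pi$.

A *state* is a pair $(f,x)$ with $l\le f\le c$ and $x\in B_\Pi$. Its *excess* is $e=x-\partial f$, and $e(W)=0$. The state is *feasible* if $e=0$. Its *auxiliary network* has the following arcs:

- each $a\in A$ with $f(a)<c(a)$, of capacity $c(a)-f(a)$ and length $\gamma(a)$;
- the reverse of each $a\in A$ with $f(a)>l(a)$, of capacity $f(a)-l(a)$ and length $-\gamma(a)$;
- each exchange arc $(u,v)$, of capacity $r(x,u,v)$ and length $0$.

To *push* $\alpha$ along such an arc $(u,v)$ is, respectively, to increase $f(a)$ by $\alpha$, to decrease $f(a)$ by $\alpha$, or to add $\alpha(\chi_v-\chi_u)$ to $x$. In each case $\alpha$ units of excess move from $u$ to $v$, and the capacity of the arc falls by $\alpha$.

Given a *potential* $p$ on $W$, the *reduced length* of $(u,v)$ is its length minus $p(u)$ plus $p(v)$. For $a=(u,v)\in A$ we write $\gamma_p(a)=\gamma(a)-p(u)+p(v)$. A state is *$\varepsilon$-optimal* for $p$ if all reduced lengths are at least $-\varepsilon$. An arc of negative reduced length is *admissible*.

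The next two lemmas are the usual optimality conditions (cf. Theorems 1 and 4 of [7]).

**Lemma 5.** Let $(f,x)$ be a feasible state.

(i) If it is $0$-optimal for some potential, it has the least cost among feasible states.

(ii) If its auxiliary network has no negative cycle, it is $0$-optimal for some potential.

(iii) If $H=\mathbb R$ and it has the least cost, its auxiliary network has no negative cycle.

*Proof:* (i) Let $\mu_1<\dots<\mu_d$ be the values of $p$, and let $X_1,\dots,X_d$ be the corresponding lower sets. The cost of any feasible state $(f',x')$ equals

$$\sum_a\gamma_p(a)f'(a)-\sum_{j<d}(\mu_{j+1}-\mu_j)\,x'(X_j).$$

The vector $f$ minimizes each term of the first sum. By Lemma 2 with $\varepsilon=0$, the base $x$ maximizes each $x'(X_j)$.

(ii) Take as $p(u)$ the least length of a path, possibly empty, starting at $u$.

(iii) Push a small $\alpha>0$ around a simple negative cycle. If the cycle has $j\ge1$ exchange arcs $(u,v)$, the new $x$ is the average of the $j$ bases $x+j\alpha(\chi_v-\chi_u)$. If it has none, $x$ is unchanged. In either case the new state is feasible and cheaper. Q.E.D.

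**Lemma 6.** In the problem defined by (4.2) and (4.3), with $\Pi=\Pi_0$, a feasible state without negative cycles gives an optimal independent flow.

*Proof:* By Lemma 5 the flow is cheapest among those of its value. If $a^*$ is saturated, the value is maximum. Otherwise let $U$ be the set reachable from $s^*$ without using the reverse of $a^*$. The choice of $M$ implies $t^*\notin U$.

No exchange arc leaves $U$, so $W-U$ is tight and $x$ minimizes $x'(U)$ over all bases $x'$. The arcs of $A^*$ leaving $U$ are saturated, and those entering $U$ carry no flow. For any feasible $(f',x')$, the value $f'(a^*)$ equals the net flow out of $U$ on $A^*$, minus $x'(U)$. Hence $f'(a^*)\le f(a^*)$. Q.E.D.

## 6. Improvement of an Approximately Optimal Flow

In this section flow quantities are never combined with lengths, so the two may lie in different ordered groups. Call $p$ *$\varepsilon$-aligned* if $p(u)-p(v)$ is an integral multiple of $\varepsilon$ whenever $u$ and $v$ lie in the same block.

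The following procedure takes $\varepsilon>0$ and an $\varepsilon$-aligned potential $p$. It keeps a list $L$ of all vertices and, for each vertex $u$, a set $N(u)$ of vertices still to be scanned from $u$.

*Procedure* Refine$(p,\varepsilon)$

1° Set $f(a)=c(a)$ if $\gamma_p(a)<0$, and $f(a)=l(a)$ otherwise. Let $x$ be the greedy base for an ordering that lists the blocks in turn, each by nondecreasing $p$. Choose $L$ arbitrarily and set every $N(u)=\emptyset$.

2° If no vertex has positive excess, return $(f,x)$ and $p$. Otherwise let $u$ be the first vertex of $L$ with $e(u)>0$. Go to 3° if $N(u)=\emptyset$, and to 4° otherwise.

3° (*Relabel.*) Increase $p(u)$ by $\varepsilon$ and move $u$ to the front of $L$. Delete $u$ from every $N(w)$, and set $N(u)=W-\{u\}$. If $u$ has now been relabeled $3n$ times, stop and report failure. Otherwise go to 2°.

4° (*Scan.*) Let $v$ be the member of $N(u)$ that comes first in $L$. For each admissible arc from $u$ to $v$ in turn (there are at most three), push the smaller of $e(u)$ and its capacity. If $e(u)$ is still positive, delete $v$ from $N(u)$. Go to 2°.

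**Lemma 7.** Throughout the procedure:

(a) $p$ is $\varepsilon$-aligned and the state is $\varepsilon$-optimal for $p$;

(b) each $N(w)$ is a final segment of $L$ lying after $w$;

(c) every admissible arc $(w,z)$ has $z\in N(w)$.

*Proof:* After 1°, the initial segments of each block are tight. Hence every exchange arc $(u,v)$ has $p(u)\le p(v)$, and there is no admissible arc. Alignment and (b) are plainly preserved by 3° and 4°.

Before a relabeling of $u$, no admissible arc leaves $u$, by (c). Afterwards the arcs leaving $u$ have reduced length at least $-\varepsilon$, and those entering $u$ have reduced length at least $0$. So (a) and (c) persist.

A push that changes $f$ can create only the reverse arc, whose reduced length is positive. Consider a push of a positive amount along an exchange arc $(u,v)$. By (a), $p(u)=p(v)+\varepsilon$. For any new exchange arc $(w,z)$, Lemma 1 gives

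(6.1) $\quad p(w)\le p(v)+\varepsilon=p(u)\le p(z)+\varepsilon.$

This proves (a).

Suppose that the new arc is admissible. Alignment gives $p(w)=p(z)+\varepsilon$, so both inequalities in (6.1) are equalities. Hence $w\ne v$ and $u\ne z$, and both $(w,v)$ and $(u,z)$ were admissible before the push. By (c), $v\in N(w)$ and $z\in N(u)$. Since $v$ is the first member of $N(u)$, the vertex $z$ does not precede $v$. Since $N(w)$ is a final segment containing $v$, it contains $z$. This proves (c).

Finally, 4° deletes $v$ only after all admissible arcs from $u$ to $v$ have been saturated. Q.E.D.

**Theorem 1.** Refine$(p^\circ,\varepsilon)$ stops after $O(n^3)$ elementary operations and $O(kn^2)$ oracle calls. If some feasible state is $2\varepsilon$-optimal for $p^\circ$, the procedure does not fail. It then returns a feasible state which is $\varepsilon$-optimal for an $\varepsilon$-aligned potential $p$ satisfying

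(6.2) $\quad p^\circ\le p\le p^\circ+3n\varepsilon.$

*Proof: The number of steps.* There are at most $3n^2$ relabelings. After each relabeling of $u$, at most $n-1$ scans from $u$ end with a deletion before $u$ is relabeled again. Every other scan leaves $e(u)=0$.

By Lemma 7, excess moves only toward the end of $L$. Between two successive relabelings, the first vertex of positive excess therefore never moves backward. In such an interval each vertex has at most one scan without deletion, and the search in 2° traverses $L$ once. Each $N(u)$ is stored as a pointer into $L$, and a relabeling takes $O(n)$ operations. The total is $O(n^3)$.

A scan calls the oracle only when $u$ and $v$ share a block. There are $O(nk^2)$ such scans with deletion and $O(kn^2)$ without.

*The number of relabelings.* Let $(f^\circ,x^\circ)$ be feasible and $2\varepsilon$-optimal for $p^\circ$, and put $d=p-p^\circ\ge0$. We claim that

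(6.3) $\quad e(u)>0$ implies $d(u)\le3(n-1)\varepsilon.$

Suppose that $u$ violates (6.3). Some vertex has negative excess. Every such vertex has had negative excess from the start, and so has $d=0$. Hence two consecutive values of $d$ between $0$ and $d(u)$ differ by more than $3\varepsilon$. Let $S$ be the set of vertices above this gap. It contains $u$ and no vertex of negative excess, so $e(S)>0$.

Let $a\in A$ join $w\in S$ and $z\notin S$, in either direction. Suppose that $f$ sends less net flow from $w$ to $z$ on $a$ than $f^\circ$ does. Then $a$ gives an auxiliary arc $(w,z)$ for $f$ and the opposite arc for $f^\circ$. Their reduced lengths, under $p$ and $p^\circ$ respectively, sum to $d(z)-d(w)<-3\varepsilon$. But they are at least $-\varepsilon$ and $-2\varepsilon$. This contradiction shows that

(6.4) $\quad \partial f(S)\ge\partial f^\circ(S)=x^\circ(S).$

Apply Lemma 2 to $(x,p,\varepsilon)$ and to $(x^\circ,p^\circ,2\varepsilon)$. The resulting functions satisfy $d-2\varepsilon\le q-q^\circ\le d+\varepsilon$. Therefore every value of $q-q^\circ$ on $S$ exceeds every value outside $S$, and Lemma 3 gives $x(S)\le x^\circ(S)$. With (6.4) this yields $e(S)\le0$, a contradiction.

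By (6.3), no vertex is relabeled more than $3n-2$ times. So the procedure returns in 2°, where $e\le0$ and hence $e=0$. The other assertions follow from Lemma 7. Q.E.D.

**Corollary.** Within the same bounds, one can find a feasible state or decide that none exists.

*Proof:* Replace all costs by zero and run Refine$(0,1)$. Every feasible state is then $0$-optimal for the zero potential. Q.E.D.

## 7. Detection of a Tight Set

In this section $H=\mathbb R$, and we assume that a feasible state exists for $\Pi$. Relax the condition $\partial f\in B_\Pi$ to

(7.1) $\quad \partial f(C_j)=b(D_j)-b(D_{j-1})\qquad(j=1,\dots,J).$

Minimizing the cost subject to (7.1) and $l\le f\le c$ is an ordinary minimum-cost flow problem on the graph with each block contracted. It has an optimal flow $g$ and an optimal potential $p^\circ$, constant on each block, such that

(7.2) $\quad g(a)=l(a)$ if $\gamma_{p^\circ}(a)>0$, and $g(a)=c(a)$ if $\gamma_{p^\circ}(a)<0.$

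Call $\delta\ge0$ *attainable* if some feasible state $(f,x)$ satisfies

(7.3) $\quad f(a)=g(a)$ whenever $|\gamma_{p^\circ}(a)|>\delta.$

Such a state is $\delta$-optimal for $p^\circ$, since all its exchange arcs have reduced length zero. Attainability is monotone in $\delta$. It can be tested by the Corollary, after setting both bounds of each arc in (7.3) to $g(a)$.

Let $\delta$ now be the least attainable member of

(7.4) $\quad \{0\}\cup\{\,|\gamma_{p^\circ}(a)|\mid a\in A\,\}.$

It exists because the largest member is attainable. If $\delta=0$, Lemma 5 gives a cheapest feasible state. If $\delta>0$, the next two theorems show how to split a block.

**Theorem 2.** Suppose $0<\varepsilon\le\delta/(4n^3)$, and let a feasible state $(f,x)$ be $\varepsilon$-optimal for $p$. Then some block $C_j$ has a nonempty proper subset $X$ such that

(7.5) $\quad p(w)>p(z)+3n\varepsilon\qquad(w\in C_j-X,\ z\in X).$

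*Proof:* By the minimality of $\delta$, some arc $a_0$ has $f(a_0)\ne g(a_0)$ and $|\gamma_{p^\circ}(a_0)|\ge\delta$. Orient each arc $a$ with $f(a)\ne g(a)$ forward if $g(a)>f(a)$, and backward otherwise. Each oriented arc belongs to the auxiliary network of $(f,x)$. By (7.2), its reduced length under $p^\circ$ is $-|\gamma_{p^\circ}(a)|$.

Both $f$ and $g$ satisfy (7.1), so $g-f$ is a circulation in the contracted graph. Hence $a_0$ lies on a simple directed cycle $Q$ of oriented arcs in that graph, possibly a loop. Since $p^\circ$ is constant on blocks, the length of $Q$ is the sum of its reduced lengths under $p^\circ$. It is therefore at most $-\delta$.

Let $\omega$ be the largest difference of $p$ within a block. The cycle has at most $n$ arcs, and the head of each lies in the same block as the tail of the next. Computing its length with $p$, we find that it is at least $-n\varepsilon-n\omega$. Thus

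$$\omega\ge\delta/n-\varepsilon\ge(4n^2-1)\varepsilon>3n(n-1)\varepsilon.$$

So two consecutive values of $p$ in some block differ by more than $3n\varepsilon$. Take as $X$ the part of that block below the gap. Q.E.D.

**Theorem 3.** Let $\varepsilon>0$, and let a feasible state be $\varepsilon$-optimal for an $\varepsilon$-aligned $p$. Let a nonempty proper subset $X$ of $C_j$ satisfy (7.5), and form $\Pi'$ by replacing $C_j$ with $X,\ C_j-X$, in this order. Then some cheapest feasible state for $\Pi$ has its base in $B_{\Pi'}$.

*Proof:* For the purpose of the proof, apply Refine successively with $\varepsilon/2,\varepsilon/4,\dots$. By Theorem 1 no call fails, and the potentials increase to a limit $p^*$ with $p\le p^*\le p+3n\varepsilon$.

The feasible states form a compact set, so a subsequence of the returned states converges to a feasible state $(f^*,x^*)$. Auxiliary capacities depend continuously on the state. Hence every auxiliary arc of the limit is present for all late terms of the subsequence. It follows that $(f^*,x^*)$ is $0$-optimal for $p^*$, and it is cheapest by Lemma 5.

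By (7.5), $p^*(w)>p^*(z)$ for $w\in C_j-X$ and $z\in X$. So no such pair $(w,z)$ is an exchange arc of $x^*$, and $T_{x^*}(z)\subseteq X$ for all $z\in X$. Thus $X$ is tight for $b_\Pi$. By (2.4) this means $x^*(D_{j-1}\cup X)=b(D_{j-1}\cup X)$. Q.E.D.

## 8. Algorithms

We first test (4.1) for feasibility by the Corollary. For independent flows the zero flow is always feasible.

(A) *Algorithm for arbitrary costs*

1° Set $\Pi=\Pi_0$.

2° Compute an optimal potential $p^\circ$ for the relaxation (7.1). Find the least attainable $\delta$ in (7.4) by binary search. If $\delta=0$, output a feasible state satisfying (7.3) and stop.

3° Let $\nu$ be the least integer with $2^\nu\ge4n^3$. Starting from $p=p^\circ$, apply Refine$(p,\varepsilon)$ for $\varepsilon=\delta/2,\delta/4,\dots,\delta/2^\nu$.

4° For the last $p$ and $\varepsilon$, find $C_j$ and $X$ as in Theorem 2 by sorting. Replace $C_j$ with $X,\ C_j-X$, and go to 2°.

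(B) *Algorithm for integer costs*

1° Set $\Pi=\Pi_0$ and $p=0$. Let $\varepsilon$ be the larger of $1$ and the greatest absolute cost in (4.1).

2° Apply Refine$(p,\varepsilon)$. If $\varepsilon<1/n$, output the state and stop. Otherwise halve $\varepsilon$ and repeat 2°.

No division is actually needed. In 3° of (A), double all costs and potentials $\nu$ times, and use the parameters $2^{\nu-1}\delta,\dots,2\delta,\delta$. The next round returns to the original costs. Algorithm (B) is treated in the same way. Flows and ranks are not rescaled in Refine, so the oracle is called only at vectors over $H$.

For $p^\circ$ we use Orlin's algorithm [19]. On a network with at most $n$ vertices and $m\le n^2$ arcs, it finds an optimal flow and potential in $O((m+n)\log n)$ scaling phases and

(8.1) $\quad O\bigl((m+n)(m+n\log n)\log n\bigr)=O\bigl((m^2+n^3)\log n\bigr)$

operations. Apart from elementary operations, it halves its scale factor $\Delta$ once in a phase. It also compares flow quantities with a fixed number of rational multiples of $\Delta$, whose coefficients depend only on the size of the network.

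Instead of halving $\Delta$, we double all its other flow quantities, at a cost of $O(m+n)$ per phase. For the comparisons we clear denominators and store the required integral multiples beside each quantity, updating them by the same additions. The bound (8.1) is unchanged. A common factor in the supplies and bounds does not affect optimal potentials. Only $p^\circ$ is needed afterwards, since (7.2) supplies the values of $g$ used in (7.3).

We can now state the main result.

**Theorem 4.** Let an independent-flow problem, or a feasible problem (4.1), be given over any totally ordered commutative ring, with the oracles of Sections 2 and 4.

(i) Algorithm (A) finds an optimal solution with $O(k^2n^2\log n)$ oracle calls and $O(k(n^3+m^2)\log n)$ elementary operations.

(ii) If the given costs are integers of absolute value at most $\Gamma$, where $\Gamma\ge1$, then Algorithm (B) finds an optimal solution with $O(kn^2\log(n\Gamma))$ oracle calls and $O(n^3\log(n\Gamma))$ elementary operations.

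In both cases every component of the solution lies in the additive group generated by the arc bounds and the values of the rank functions (or of $b$).

*Proof:* (i) First let $H=\mathbb R$. We show by induction that the face $B_\Pi$ contains the boundary $\partial f$ of an optimal solution of (4.1). This holds for $\Pi_0$.

If $\delta>0$, some feasible state is $\delta$-optimal for $p^\circ$. The potential $p^\circ$ is constant on blocks, so it is aligned for every $\varepsilon$. Also, an $\varepsilon$-aligned potential is $(\varepsilon/2)$-aligned. Hence Theorem 1 applies to every call in 3°. Theorem 2 provides the split in 4°, and Theorem 3 preserves the induction hypothesis. If $\delta=0$, the output is optimal by Lemma 5(i).

There are at most $k-1$ splits, and so at most $k$ rounds. Each round solves one ordinary flow problem and makes $O(\log n)$ calls of Refine, including those of the binary search. Theorem 1 and (8.1) give the bounds. By Lemma 5(iii), the output has no negative cycle in its auxiliary network for $\Pi_0$.

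Now let $H$ be arbitrary. Follow the computation until it stops, cannot continue, or exceeds the bound just proved. Let $Z$ be the finite set consisting of:

- the data of (4.1), the differences $c(a)-l(a)$, and the slacks of the submodular inequalities for $b$;
- the difference of each pair of elements that was compared;
- all differences of two slacks $b(X)-x(X)$, including that of $X=\emptyset$, at each vector $x$ that occurred;
- if there is an output, its excesses, its differences from the arc bounds, and the lengths of the simple cycles in its auxiliary network for $\Pi_0$.

The map $\psi$ of Lemma 4 turns the data into a real instance. It preserves every comparison and commutes with every addition, subtraction and oracle call. So it turns the computation into the computation on that instance. The computation over $H$ therefore stops within the bound, with a feasible state that has no negative cycle. Lemmas 5 and 6 show that this state is optimal.

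(ii) For independent flows take $M=1+\sum_{a\in A^*}|\gamma(a)|$. Initially every feasible state is $\varepsilon$-optimal for $p=0$. Thus Theorem 1 applies to all calls, and there are $O(\log(n\Gamma))$ of them. At the end, each simple cycle has an integer length of at least $-n\varepsilon>-1$. So there is no negative cycle, and Lemmas 5 and 6 apply.

In both algorithms the output is produced by Refine. It forms flow values from arc bounds and values of $b$ by addition and subtraction alone. Q.E.D.

Since $k\le n$, the bounds in Section 1 follow. When the ranks and capacities are integral multiples of one element, the last assertion gives the integrality statement of Theorem 5 of [7]. If only rank values are available, (2.1) can be computed by the method of [13], and the algorithm remains fully combinatorial and polynomial.

## 9. Non-termination of the Original Algorithms

Algorithms (I) and (I′) of [7] augment along a path from $s^*$ to $t^*$ by the least auxiliary capacity on it. When all costs are zero, both may choose any path with the fewest arcs. Algorithm (II) starts from a maximum independent flow and cancels a negative cycle with the fewest arcs.

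The auxiliary graph of [7] has no return arc. Besides the residual arcs, it has arcs from $s^*$ to unsaturated entrances, arcs from unsaturated exits to $t^*$, and the exchange arcs among saturated elements. It also has arcs into $s^*$ and out of $t^*$, which play no part below.

In an ordinary network, choosing paths with the fewest arcs ensures termination [4]. A polymatroid, however, can hide a capacity which one shortest path uses up and another of the same length restores. This lets us reproduce the golden-ratio recurrence of Ford and Fulkerson [6] (see also [22]).

**Theorem 5.** For each of Algorithms (I), (I′) and (II) of [7], there is an acyclic network with 22 vertices and real data on which some choice of tie-breaking gives an infinite run. The flow values in (I) and (I′), and the costs in (II), do not converge to the optimum.

*Proof:* Let $\lambda=(\sqrt5-1)/2$, so that $1-\lambda=\lambda^2$. Let $R\ge10$ and $(\beta_1,\beta_2,\beta_3)=(1,\lambda,1)$. Take vertices $z_0,\dots,z_3$ and, for $i=1,2,3$, vertices $u_i,u_i',v_i,v_i',w_i,w_i'$. The arcs are

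$$(z_{i-1},u_i),\ (z_{i-1},u_i'),\ (v_i,z_i),\ (v_i',z_i),\ (w_i,v_i),\ (w_i',v_i'),$$

all of capacity $R$ and cost zero. The entrances are $z_0$ and all $w_i,w_i'$, with $\rho_1(X)=R|X|$. The exits are $z_3$ and the members of $P_i=\{u_i,v_i\}$ and $P_i'=\{u_i',v_i'\}$. A vector $t\ge0$ is independent when

(9.1) $\quad t(z_3)\le R,\quad t(P_i)\le R+\beta_i,\quad t(P_i')\le R,\quad t(P_i\cup P_i')\le2R.$

These constraints are laminar, so they define a polymatroid.

The maximum value is $\rho_1(V_1)=7R$. It is attained by sending $R$ along each arc $(w_i',v_i')$ and along each of the paths $z_0u_1$, $w_1v_1z_1u_2$, $w_2v_2z_2u_3$ and $w_3v_3z_3$.

*Algorithms (I) and (I′).* Every augmenting path has at least three arcs. So the run may begin by sending $R$ along each of the six paths $s^*w_iv_it^*$ and $s^*w_i'v_i't^*$. Each set $P_i\cup P_i'$ is then tight, and it stays tight in what follows.

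Let $\theta$ be the total of the later augmentations, and put $y_i=t(P_i)-R$. Initially $y=0$. While $\theta<4$, the only arc leaving $s^*$ goes to $z_0$, and the only arc entering $t^*$ comes from $z_3$.

Give level $3i$ to $z_i$, level $3i-2$ to $u_i,u_i'$, and level $3i-1$ to $v_i,v_i',w_i,w_i'$. No auxiliary arc among these vertices raises the level by more than one. Hence any path from $z_0$ to $z_3$ that raises the level at every step has the fewest arcs. Such a path may pass from $z_{i-1}$ to $z_i$ through any of the following exchange arcs whose capacity is positive.

| Symbol | Arc | Capacity | Effect on $y_i$ |
|---|---|---|---|
| $+$ | $(u_i,v_i')$ | $\beta_i-y_i$ | increase |
| $-$ | $(u_i',v_i)$ | $y_i$ | decrease |
| $0$ | $(u_i,v_i)$ | $t(v_i)$ | none |

The capacities follow from (9.1), since $t(v_i),t(v_i')\ge R-\theta>1$. All other arcs of the augmenting path also have capacity at least $R-\theta$.

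Choose $(+,0,0)$ and then $(0,+,0)$. This gives $y=(1,\lambda,0)$. Suppose now that the components of $y$ are $\lambda^j,\lambda^{j+1},0$ in some order, with $j\ge0$. Choose $-$ at the two positive components and $+$ at the third. Since every $\beta_i\ge\lambda$, the amount sent is $\lambda^{j+1}$, and the components become $\lambda^{j+2},0,\lambda^{j+1}$. This step can be repeated forever, because

$$\theta<1+\lambda+\sum_{j\ge0}\lambda^{j+1}=2+2\lambda<4.$$

The flow value stays below $6R+4$, which is less than $7R$.

*Algorithm (II).* Remove $z_0$ from the entrances and $z_3$ from the exits. Add an arc $(z_3,z_0)$ of capacity $R$ and cost $-1$. The network is still acyclic, and the same six augmentations now give a maximum independent flow.

After them, no auxiliary arc leaves $s^*$ or enters $t^*$. The simple negative cycles are those which use the new arc and not its reverse. Those with the fewest arcs consist of the new arc and a path that raises the level at every step. So the same infinite sequence is allowed. Its costs stay above $-4$, whereas the optimum is $-R$. Q.E.D.

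The construction also shows that commensurability does not make these algorithms polynomial. Take all $\beta_i=1$ and $R$ an integer, and alternate $(+,0,0)$ with $(-,0,0)$. Each step sends one unit, so the run takes at least $R$ steps on data of $O(\log R)$ digits.
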